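# Distributed Average Tracking for Double-integrator Multi-agent Systems with Binary Position Measurements and a Single Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many agents in a double-integrator network need a velocity measurement or a filter for exact distributed average tracking. On every fixed, connected, undirected graph, a filter at one arbitrarily chosen agent is enough. No agent communicates or measures a velocity. All other agents are memoryless and sense only the signs of their relative positions. Two cases are treated, in continuous time. First, under correct initialization, a filter with two states per coordinate gives finite-time tracking of inputs with bounded acceleration deviations. Second, if the inputs and their first two derivatives are bounded and the chosen agent measures its own position, six states per coordinate give finite-time tracking from every initial state. Without any filter, no relative-position feedback of at most linear growth achieves tracking along all correctly initialized Filippov solutions, while adding the sign of one relative velocity makes tracking possible. The gains are explicit but large. For a single filter, $n$ agents and $m$ edges, the bound is $n^{O(m)}$ times the input bound. It is polynomial in $n$ if there is one filter per connected team of bounded size.

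## 1 INTRODUCTION

In distributed average tracking, each agent holds a time-varying input signal, and all agents must follow the mean of these signals by interacting with their neighbors. The problem arises in sensor fusion, distributed filtering and formation control [2]. It is harder than consensus because the target moves and no agent knows it.

Linear algorithms track restricted classes of signals exactly and in general leave a residual error [2,3]. Nonsmooth algorithms remove this error when the inputs have bounded derivatives [4]. Exact estimators of arbitrary order are given in [5]. They are made robust to initialization in [6], and global convergence of the robust version is proved in [7]. In [5–7], every agent runs an estimator and transmits its output.

For physical double integrators, the control law must also supply damping. In [8], it comes from relative velocities on all edges. Ghapani, Ren, Chen and Song [1] ask how far this requirement can be reduced. Their velocity-free algorithm places a filter at every agent and exchanges the filter outputs. Binary relative positions are used for formation control in [9] and for rendezvous in [10], with strictly passive agents or velocity feedback.

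All of these designs have a source of damping at every agent. Concentrating it at a few agents has been studied for other purposes. A jointly controllable and observable, strongly connected linear system can be stabilized with dynamics at only one control station [11]. Graph conditions for consensus in partially damped networks are given in [12]. Networks of smooth oscillators with a few damped nodes are treated in [13], under a condition on the graph that a single damped node usually fails. Anharmonic polynomial couplings allow more general graphs [14]. These works do not address exact rejection of unknown, persistent forces at the undamped nodes. That is what average tracking requires, since the inputs can pump energy into oscillations far from the damper.

This paper makes three contributions.

1. Under the assumptions of Theorem 3.3 of [1], the $n$ filters are reduced to one, which starts at zero. Communication is removed, relative positions are replaced by their signs, and convergence takes finite time. The price is a much larger gain.
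2. For inputs with bounded values, velocities and accelerations, initialization is removed as well. Only one agent has memory or measures its own position, and no input velocity or acceleration is used.
3. The count of one is minimal: memoryless relative-position feedback of at most linear growth cannot solve the problem. Under the assumptions of item 1, one relative-velocity sign can replace the filter.

To the author's knowledge, these are the first exact average tracking laws for double integrators in which the total number of controller states and velocity measurements is independent of $n$.

Several ingredients are known. The filter is a virtual vibration absorber [15], and its use follows the idea of dissipation propagation [16]. It is attached through the twisting law [17,18]. Finite-time convergence is deduced from contraction and scaling as in [18,19], and energy loss over a suitably scaled time window is also estimated in [13]. The new step is Lemma 3.5. Sign couplings produce only finitely many values of the force across a cut. If zero is not among them, no oscillation can remain hidden from the absorber, whatever the graph.

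*Notations:* The vector of $p$ ones is $\mathbf 1_p$. The functions $\operatorname{sgn}(z)$, $\lceil z\rfloor^\alpha=|z|^\alpha\operatorname{sgn}(z)$ and $\operatorname{sat}_c(z)=\max\{-c,\min\{z,c\}\}$ act componentwise. We write $|J|$ for the length of an interval or the size of a finite set.

## 2 Problem Statement

There are $n\ge2$ agents with dynamics

$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i,u_i\in\mathbb R^p. \tag{1}$$

They sense each other along a fixed undirected graph $G=(V,E)$, where $V=\{1,\dots,n\}$. Agent $i$ has neighbor set $N_i$. Sums over $E$ count each edge once.

**Assumption 2.1.** $G$ is connected.

The input of agent $i$ satisfies $\dot r_i=v_i^r$ and $\dot v_i^r=a_i^r$, with $a_i^r$ measurable and locally bounded. Let $r^*=\frac1n\sum_i r_i$. *Tracking* means that $x_i-r^*\to0$ and $v_i-\dot r^*\to0$ for all $i$. *Finite-time tracking* means that these errors are zero from some time on. A controller is *memoryless* if it has no internal state.

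For the proposed algorithms, a solution is a locally absolutely continuous trajectory that satisfies the equations almost everywhere. Where the argument of a sign is zero, the sign may take any measurable value in $[-1,1]$. The same value is used wherever that sign occurs, and $\operatorname{sgn}(x_i-x_j)=-\operatorname{sgn}(x_j-x_i)$. This includes all Filippov solutions. Solutions exist and extend to $[0,\infty)$ because the right-hand sides grow at most linearly [20]. The positive results below hold for every solution.

Two published results are needed, both only in Section 4.

**Lemma 2.2** ([21]; see also [7, Theorem 1]). For every $L>0$ there are $\lambda_0,\dots,\lambda_3>0$ such that every solution of

$$\dot\sigma_j=\sigma_{j+1}-\lambda_j\lceil\sigma_0\rfloor^{(3-j)/4}\quad(j=0,1,2),\qquad \dot\sigma_3\in-\lambda_3\operatorname{sgn}(\sigma_0)+[-L,L]$$

is identically zero after a finite time.

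**Lemma 2.3** ([17,18]). If $0<L<\alpha_2<\alpha_1-L$, every solution of $\ddot e\in-\alpha_1\operatorname{sgn}(e)-\alpha_2\operatorname{sgn}(\dot e)+[-L,L]$ is identically zero after a finite time.

## 3 Distributed average tracking with a single filter in the presence of correct initialization

Partition $V$ into *teams*, each inducing a connected subgraph. Choose any one agent of each team as its *head*, and let $H$ be the set of heads. Only heads carry a filter. The main case is the single team $V$. Several teams are allowed so that the same proof shows how additional filters reduce the gain bound.

An edge is *inner* if both ends lie in the same team. Let each team have at most $k$ agents and at most $m$ inner edges. Give each inner edge a weight $c_{ij}=c_{ji}\in[\frac12,1]$, and fix $\epsilon\in[0,\frac1{4k}]$. In a team $T$ with head $h$, define the biases

$$b_i=\epsilon\quad(i\ne h),\qquad b_h=-(|T|-1)\epsilon .$$

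The weights and biases must satisfy the following design condition.

**Assumption 3.1.** There is $\delta\in(0,1]$ such that, for every team $T$ with head $h$, every $C$ with $h\in C\subsetneq T$, and all $s_{ij}\in\{-1,1\}$,

$$\Big|\sum_{i\in C}b_i-\sum_{i\in C}\ \sum_{j\in N_i\cap(T\setminus C)}c_{ij}s_{ij}\Big|\ge\delta .$$

Each of the following choices meets this condition on every graph.

- **(A)** Take unit weights and $\epsilon=\delta=\frac1{4k}$. The first sum lies in $(-\frac14,-\frac1{4k}]$, and the second is an integer.
- **(B)** Take $\epsilon=0$ and $\delta=2^{-m}$, and give the $l$th inner edge of each team the weight $1-2^{-l}$. The second sum is nonempty. It is an odd multiple of $2^{-l}$ for the largest $l$ occurring in it.

With (A), each head must know the exact size of its team. With (B), it need not.

Define the constants

$$\mu=\frac{\delta}{8kn},\quad \beta=\frac{\mu}{25n},\quad \theta=\frac{\delta}{100k^3},\quad \eta=\frac{\theta^{m+4}\beta^2}{n},\quad q=\frac{\beta\eta^2}{12k},\quad \rho=\frac{q\beta}{3n}. \tag{2}$$

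Give each edge between different teams the weight $c_{ij}=\mu$, and let

$$F_i=b_i\mathbf 1_p-\sum_{j\in N_i}c_{ij}\operatorname{sgn}(x_i-x_j). \tag{3}$$

Each head $h$ runs the filter

$$\dot\xi_h=\omega_h,\qquad \dot\omega_h=2\gamma(F_h-2\psi_h),\qquad \psi_h=\beta\,[2\operatorname{sgn}(\xi_h)+\operatorname{sgn}(\omega_h)], \tag{4}$$

where $\gamma>0$ is the gain. The control law is

$$u_i=f_i+\gamma F_i\quad(i\notin H),\qquad u_h=f_h+2\gamma(F_h-\psi_h)\quad(h\in H). \tag{5}$$

In this section the feedforward term is $f_i=a_i^r$.

**Assumption 3.2.** $\|a_i^r(t)-a_j^r(t)\|_2\le\bar a_d^r$ for all $i$, $j$ and $t$, where $\bar a^r_d>0$.

**Assumption 3.3.** $\sum_i x_i(0)=\sum_i r_i(0)$ and $\sum_i v_i(0)=\sum_i v_i^r(0)$.

**Theorem 3.4.** Let Assumptions 2.1 and 3.1–3.3 hold. Apply (3)–(5) to (1), with $f_i=a_i^r$ and $\xi_h(0)=\omega_h(0)=0$.

(i) If $\gamma\ge2\bar a_d^r/\rho$, every solution achieves finite-time tracking.

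(ii) If the deviations $a_i^r-a_j^r$ are uniformly continuous on $[0,\infty)$, then $\gamma\ge4n\bar a_d^r/\beta$ suffices for all solutions whose initial relative positions and velocities are sufficiently small.

The proof uses two lemmas on a scalar mechanical network. Attach to each head $h$ an additional particle $h'$, and let $P$ be the set of all particles, so that $|P|\le2n$. For masses $M_i\in[\frac12,1]$, consider trajectories satisfying

$$\begin{aligned}
M_i\ddot y_i&=F_i-\psi_i+M_id_i &&(i\in V),\\
M_{h'}\ddot y_{h'}&=\psi_h+M_{h'}d_{h'} &&(h\in H),\\
\textstyle\sum_{i\in P}M_iy_i&\equiv0, \qquad |d_i(t)|\le\beta/(4n) &&(i\in P).
\end{aligned}\tag{6}$$

Here $F_i$ is (3) with $y$ in place of $x$, and the $d_i$ are measurable. For heads, $\zeta_h=y_h-y_{h'}$ and $\psi_h=\beta[2\operatorname{sgn}(\zeta_h)+\operatorname{sgn}(\dot\zeta_h)]$. For other agents, $\psi_i=0$. Both lemmas also hold for $n=1$.

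Define the energy

$$\mathcal E=\frac12\sum_{i\in P}M_i\dot y_i^2+\Pi+2\beta\sum_{h\in H}|\zeta_h|,\qquad \Pi=\sum_Ec_{ij}|y_i-y_j|-\sum_{i\in V}b_iy_i .$$

In a team $T$ we have $\sum_Tb_iy_i=\epsilon\sum_T(y_i-y_h)$. Since $T$ is connected, its modulus is at most one quarter of the sum of $|y_i-y_j|$ over the inner edges of $T$. Hence

$$\frac\mu2\sum_E|y_i-y_j|\le\Pi\le\frac32\sum_E|y_i-y_j|. \tag{7}$$

As $\mu/2\ge2\beta$, any two particles are within $\mathcal E/(2\beta)$ of each other. Their center of mass is zero, so

$$|y_i|\le\frac{\mathcal E}{2\beta},\qquad |\dot y_i|\le2\sqrt{\mathcal E}\qquad(i\in P). \tag{8}$$

The derivative of an absolutely continuous function $e$ vanishes almost everywhere on its zero set. Thus $\frac{d}{dt}|e|=\operatorname{sgn}(e)\dot e$ almost everywhere, whatever value the sign takes at zero. It follows that

$$\dot{\mathcal E}=-\beta\sum_{h\in H}|\dot\zeta_h|+\sum_{i\in P}M_id_i\dot y_i\le\beta\sqrt{\mathcal E}. \tag{9}$$

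In particular, if $\mathcal E(0)=1$, then

$$\mathcal E\le2,\qquad|\dot y_i|\le3,\qquad|y_i|\le1/\beta\qquad\text{on }[0,1]. \tag{10}$$

**Lemma 3.5.** Let Assumptions 2.1 and 3.1 hold. If a trajectory of (6) has $\mathcal E(0)=1$, then $|\dot\zeta_h(t)|>\eta$ for some $h\in H$ and some $t\in[0,1]$.

*Proof:* Suppose that $|\dot\zeta_h|\le\eta$ on $[0,1]$ for every head. We show in four steps that $\mathcal E(0)<1$.

By (6), $|\ddot y_{h'}|\le7\beta$. Hence, for $t,t'\in[0,1]$,

$$|\dot y_h(t)-\dot y_h(t')|\le7\beta|t-t'|+2\eta . \tag{11}$$

For an agent $i$ in a team $T$, write

$$M_i\ddot y_i=b_i-\sum_{j\in N_i\cap T}c_{ij}\operatorname{sgn}(y_i-y_j)+g_i,\qquad |g_i|\le n\mu+4\beta\le\frac{\delta}{4k}. \tag{12}$$

This gives $|\ddot y_i|\le2k$. So for each edge difference $e=y_i-y_j$, the function $\dot e$ is $4k$-Lipschitz.

*Step 1: each team moves with its head.* Fix a team $T$ with head $h$, and a closed interval $I\subset[0,1]$ of length $\tau=\theta^3\beta^2/n$.

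Start with $J=I$ and with all inner edges of $T$ unmarked. Suppose that the difference on some unmarked inner edge of $T$ has no zero in some closed subinterval of $J$ of length $\theta|J|$. Then mark that edge and replace $J$ by that subinterval. Repeat this as long as possible.

The process stops after at most $m$ replacements. The final interval has $|J|\ge\theta^m\tau$, and therefore $\eta\le\theta|J|$. On this interval:

- each marked edge has a constant sign $\pm1$;
- each unmarked edge has a zero in every closed subinterval of length $\theta|J|$.

Consider an unmarked edge. Any $t\in J$ lies in a closed subinterval of $J$ of length $3\theta|J|$, whose first and last thirds both contain a zero of $e$. By Rolle's theorem, $\dot e$ vanishes somewhere in that subinterval. Consequently,

$$|\dot e|\le12k\theta|J|\ \text{ on }J,\qquad |\dot e|\le4k\tau\ \text{ on }I. \tag{13}$$

Let $C$ be the set of agents reachable from $h$ along unmarked inner edges. Let $\Delta$ be the change over $J$ of the momentum $\sum_CM_i\dot y_i$. By (13), $|\dot y_i-\dot y_h|\le12k^2\theta|J|$ on $J$ for $i\in C$. Together with (11), this gives

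$$|\Delta|\le k\big(7\beta|J|+2\eta+24k^2\theta|J|\big)\le(0.035+0.02+0.24)\,\delta|J|<0.3\,\delta|J| .$$

Suppose that $C\ne T$, and sum (12) over $C$. The edges within $C$ cancel, whatever values their signs take. Every inner edge leaving $C$ is marked. So the biases and the remaining sign terms add up to a constant on $J$, and this constant has modulus at least $\delta$ by Assumption 3.1. The terms $g_i$ contribute at most $\delta/4$. Hence $|\Delta|\ge0.75\,\delta|J|$, a contradiction.

Thus $C=T$, and (13) gives $|\dot y_i-\dot y_h|\le4k^2\tau$ on $I$ for all $i\in T$. Since $I$ was arbitrary, this holds on $[0,1]$. Put $\nu=10^{-5}\beta^2/n$, so that $4k^2\tau+\eta\le\nu$. Every velocity in $T$ is then within $\nu$ of $\dot y_{h'}$. Therefore

$$|\dot y_i(t)-\dot y_i(t')|\le7\beta|t-t'|+2\nu\qquad(i\in P;\ t,t'\in[0,1]). \tag{14}$$

*Step 2: the positions are close.* Suppose that at some time in $[0,1]$, every agent of a nonempty set $U\subsetneq V$ is more than $6\nu/\beta$ above every agent of $V\setminus U$. Take an interval $J\subset[0,1]$ of length $\nu/\beta$ containing that time. By (10), the two sets remain strictly separated on $J$.

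Consider $\sum_UF_i$ on $J$. The edges within $U$ cancel, and the biases of a team contained in $U$ sum to zero. A team split by $U$ contributes at most $\frac14-\frac12\le-\mu$ through its biases and inner edges. Every other edge leaving $U$ contributes $-\mu$. At least one edge leaves $U$, so $\sum_UF_i\le-\mu=-25n\beta$.

The other forces on $U$ total at most $4n\beta$. The momentum of $U$ therefore falls by at least $21n\beta|J|$. But (14) bounds its change by $9n\beta|J|$, a contradiction. Hence consecutive positions differ by at most $6\nu/\beta$, and

$$|y_i-y_j|\le6n\nu/\beta\le10^{-4}\beta\qquad(i,j\in V;\ t\in[0,1]). \tag{15}$$

*Step 3: the velocities are small.* Let $i,j\in V$. By (15) and the mean value theorem, every closed subinterval of $[0,1]$ of length $0.01$ contains a time at which $|\dot y_i-\dot y_j|\le0.02\beta$. By (14), $|\dot y_i-\dot y_j|\le0.16\beta+4\nu$ throughout $[0,1]$. Including the particles $h'$ adds at most $2\eta$. All relative speeds are thus at most $\beta/5$. The total momentum is zero, so

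$$|\dot y_i|\le\beta/5\qquad(i\in P;\ t\in[0,1]). \tag{16}$$

*Step 4: the absorbers are close to their heads.* If $\zeta_h$ had no zero in $[0,1]$, then $\psi_h$ would have a constant sign and modulus at least $\beta$. By (6), $\dot y_{h'}$ would change by at least $3\beta/4$, contradicting (16). So $\zeta_h$ has a zero, and $|\zeta_h|\le\eta$ on $[0,1]$.

Combining this with (7), (15) and (16),

$$\mathcal E(0)\le\frac{n\beta^2}{25}+10^{-4}n^2\beta+2n\beta\eta\le n^2\beta<1 .$$

This contradicts $\mathcal E(0)=1$. ∎

**Lemma 3.6.** Let Assumptions 2.1 and 3.1 hold, and let $\tau_0\in(0,\infty]$. Suppose that $|d_i(t)-d_i(t')|\le\rho$ for all $i\in P$ whenever $|t-t'|\le\tau_0$. If a trajectory of (6) has $\mathcal E(0)\le\tau_0^2/2$, then $\mathcal E(t)=0$ for all $t\ge4\sqrt{\mathcal E(0)}/q$.

*Proof:* Let $W=\mathcal E-\sum_PM_id_iy_i$. By (6) and (8), $\frac34\mathcal E\le W\le\frac54\mathcal E$.

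First let $\mathcal E(0)=1$ and $\tau_0\ge1$. By (12), each $\dot\zeta_h$ is Lipschitz with constant $2k+7\beta\le3k$. Lemma 3.5 therefore gives

$$\beta\sum_{h\in H}\int_0^1|\dot\zeta_h|\,dt\ge\frac{\beta\eta^2}{6k}=2q .$$

Integrating (9) and using (10),

$$\begin{aligned}
W(1)-W(0)&\le-2q+\int_0^1\sum_PM_i[d_i(t)-d_i(0)]\dot y_i\,dt-\sum_PM_i[d_i(1)-d_i(0)]y_i(1)\\
&\le-2q+2n\rho\,(3+1/\beta)\le-q .
\end{aligned}$$

Now let $t_0$ be any time with $0<\lambda:=\sqrt{\mathcal E(t_0)}\le\tau_0$. The function $\lambda^{-2}y(t_0+\lambda t)$ satisfies (6) with disturbance $d(t_0+\lambda t)$, and its initial energy is one. Hence

$$W(t_0+\lambda)\le W(t_0)-q\,\mathcal E(t_0)\le(1-\tfrac45q)\,W(t_0).$$

Set $t_0=0$ and $t_{j+1}=t_j+\sqrt{\mathcal E(t_j)}$. By induction, $W(t_j)\le(1-\frac45q)^jW(0)$ and

$$\mathcal E(t_j)\le\tfrac53(1-\tfrac45q)^j\,\mathcal E(0)\le\tau_0^2 .$$

Since $1-\sqrt{1-4q/5}\ge2q/5$, the times $t_j$ converge to a limit not exceeding $4\sqrt{\mathcal E(0)}/q$. By continuity, $\mathcal E$ vanishes there.

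Suppose that $\mathcal E(t')>0$ at a later time $t'$. Restart the argument just after the last zero preceding $t'$, where the energy is arbitrarily small. This produces another zero before $t'$, which is impossible. ∎

*Proof of Theorem 3.4:* The coordinates decouple, so let $p=1$. We first show that the agents merge, and then identify their common trajectory.

Put $x_{h'}=x_h-\xi_h$. Let $M_h=M_{h'}=\frac12$ for $h\in H$, and let all other masses be one. The center of mass is

$$X=\frac1n\Big(\sum_{i\in V}x_i-\frac12\sum_{h\in H}\xi_h\Big).$$

By (4) and (5), $\ddot x_{h'}=f_h+2\gamma\psi_h$. Since $\sum_VF_i=0$,

$$\ddot X=f^*:=\frac1n\sum_{i\in V}f_i . \tag{17}$$

Thus $y_i=(x_i-X)/\gamma$ satisfies the equations in (6), with $d_i=(f_i-f^*)/\gamma$ and $d_{h'}=d_h$.

In case (i), $|d_i|\le\rho/2\le\beta/(4n)$, and Lemma 3.6 applies with $\tau_0=\infty$. In case (ii), $|d_i|\le\beta/(4n)$, and uniform continuity supplies some $\tau_0>0$. Sufficiently small initial relative states then give $\mathcal E(0)\le\tau_0^2/2$. In both cases, (8) shows that $x_i=X$ and $v_i=\dot X$ for $t\ge4\sqrt{\mathcal E(0)}/q$.

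Finally, $f^*=\ddot r^*$. Assumption 3.3 and the zero filter states give $X(0)=r^*(0)$ and $\dot X(0)=\dot r^*(0)$. Hence $X\equiv r^*$. ∎

Imperfect sign measurements are tolerated if both ends of an edge obtain consistent readings. The argument is the usual one for homogeneous systems [19].

**Corollary 3.7.** In Theorem 3.4(i), allow each component of $\operatorname{sgn}(x_i-x_j)=-\operatorname{sgn}(x_j-x_i)$ to take any measurable value in $[-1,1]$ while that component of $x_i-x_j$ has modulus at most $\varepsilon>0$. After a finite time, the position errors are at most $K\varepsilon$ and the velocity errors are at most $K\sqrt\varepsilon$. The constant $K$ is independent of $\varepsilon$ and of the initial state.

*Proof:* Equation (17) is unchanged, so $X\equiv r^*$. With exact signs, $|d_i|\le\rho/2$ and $\mathcal E(0)=1$, the estimates above give $\mathcal E(1)\le1-2q+3n\rho\le1-q$ and $\mathcal E\le2$ on $[0,1]$.

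There is $\varepsilon_0>0$ such that $\mathcal E(1)\le1-q/2$ and $\mathcal E\le3$ on $[0,1]$ still hold when the signs are arbitrary on $|y_i-y_j|\le\varepsilon_0$. Otherwise, take counterexamples with $\varepsilon_0\to0$. Their accelerations are uniformly bounded, so a subsequence converges in $C^1$, with weak-* convergent signs and disturbances. The limit is an exact trajectory that violates the preceding bounds.

By scaling, the energy contracts by the factor $1-q/2$ over each window of length $\sqrt{\mathcal E}$ that starts with $\mathcal E\ge\mathcal E_*:=\varepsilon/(\gamma\varepsilon_0)$. So it falls below $\mathcal E_*$ in finite time. Each later excursion above $\mathcal E_*$ ends within one window and stays at or below $3\mathcal E_*$. Now apply (8). ∎

**Remark 3.8.** By (2), $1/\rho=36kn^3\beta^{-6}\theta^{-2m-8}$. With choice (A) and one filter, the global gain bound is $n^{O(m)}\bar a_d^r$, and the local bound in (ii) is $3200n^5\bar a_d^r$. For teams of bounded size, the global bound is $O(n^{15})\bar a_d^r$. These bounds are not optimized. They are far above the signum gain $(n-1)\bar a_d^r$ of [1].

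If $G$ has maximum degree $D$, repeatedly cut from a rooted spanning tree a minimal descendant subtree with at least $s$ nodes. This yields at most $n/s+1$ teams, each of size at most $Ds$. On graphs of bounded degree, a polynomial gain therefore suffices with filters at an arbitrarily small fixed fraction of the agents.

## 4 Distributed average tracking with a single dynamic agent in the absence of correct initialization

We now drop Assumption 3.3. Some absolute position measurement is then necessary, because otherwise a common translation of the agents maps solutions to solutions. One such measurement turns out to be enough.

**Assumption 4.1.** $\|r_i(t)\|_2\le\bar r$, $\|v_i^r(t)\|_2\le\bar v^r$ and $\|a_i^r(t)\|_2\le\bar a^r$ for all $i$ and $t$, with positive bounds.

Take a single team with an arbitrary head, labeled 1, which also measures $x_1$. In addition to (4), it runs the observer

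$$\begin{aligned}
\dot z_0&=z_1-\lambda_0\lceil z_0-x_1\rfloor^{3/4},&\dot z_1&=z_2+\phi-\lambda_1\lceil z_0-x_1\rfloor^{1/2},\\
\dot z_2&=z_3-\lambda_2\lceil z_0-x_1\rfloor^{1/4},&\dot z_3&=-\lambda_3\operatorname{sgn}(z_0-x_1),
\end{aligned}\tag{18}$$

with the gains of Lemma 2.2 for $L=\bar a^r$, where

$$\phi=-\operatorname{sat}_{\bar r}(z_2)-4\bar a^r\operatorname{sgn}(z_0-z_2)-2\bar a^r\operatorname{sgn}(z_1-z_3). \tag{19}$$

The feedforward terms in (5) are now

$$f_1=r_1+n\phi,\qquad f_i=r_i\quad(i\ne1). \tag{20}$$

Each agent thus applies its input as a force. Once the agents have merged, the head recovers the mean force from its own motion and steers the group.

**Theorem 4.2.** Let Assumptions 2.1, 3.1 and 4.1 hold, and let

$$\gamma\ge\frac2\rho\,\big[2\bar r+n(\bar r+6\bar a^r)\big].$$

Then (3)–(5) and (18)–(20) achieve finite-time tracking for (1), from all initial states of the agents, the filter and the observer.

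*Proof:* Let $p=1$ and fix a solution. Along it, $\phi$ is measurable and $|\phi|\le\bar r+6\bar a^r$. Hence $|f_i-f^*|\le\gamma\rho/2$. The reduction to (6) in the proof of Theorem 3.4 did not use the initial conditions. Lemma 3.6 with $\tau_0=\infty$ therefore gives $x_i=X$ and $v_i=\dot X$ after a finite time. By (17),

$$\ddot X=r^*+\phi .$$

From that time on, $x_1=X$. The observer error

$$\sigma=(z_0-X,\ z_1-\dot X,\ z_2-r^*,\ z_3-\dot r^*)$$

then satisfies the system of Lemma 2.2, because $\phi$ cancels and $|\ddot r^*|\le\bar a^r$. So $\sigma$ vanishes after a further finite time.

After that, $\operatorname{sat}_{\bar r}(z_2)=r^*$, and $e=X-r^*$ satisfies

$$\ddot e=-4\bar a^r\operatorname{sgn}(e)-2\bar a^r\operatorname{sgn}(\dot e)-\ddot r^* .$$

Lemma 2.3 completes the proof. ∎

**Remark 4.3.** Theorem 4.2 of the arXiv version of [1] asserts tracking for the same inputs, using a filter and absolute position and velocity measurements at every agent. That statement needs correction. In the notation of [1], take constant inputs with a nonzero mean. Then $x=v=\upsilon=0$ is a Filippov equilibrium, with $\operatorname{sgn}(w_i)$ taking the value $-\kappa r_i/\gamma$. The gap in the proof is that $w_i\to0$ does not make $\operatorname{sgn}(w_i)$ vanish. In the present design, all coupling and absorber terms cancel identically in (17).

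## 5 Distributed average tracking in the absence of filters

This section shows that the last filter cannot be removed unless some velocity is measured. For the standard linear position protocol, the obstruction is known [22]. By Liouville's theorem, it extends to discontinuous, time-varying and centralized laws.

**Theorem 5.1.** Let all inputs be zero. Let $u=\varphi(t,x)$ be Borel measurable, with $\|\varphi(t,x)\|_2\le c(t)(1+\|x\|_2)$ for a locally bounded function $c$. Then some Filippov solution of (1) fails to track. If $\varphi$ depends on $x$ only through relative positions, there is such a solution satisfying Assumption 3.3.

*Proof:* For the first claim, let $Y=(x,v)$. For the second, let $Y=(x_i-x_n,v_i-v_n)_{i<n}$, and associate with $Y(0)$ the unique initial state with $\sum_ix_i(0)=\sum_iv_i(0)=0$. In both cases, tracking implies $Y(t)\to0$. Let $N$ be the dimension of $Y$.

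Let $\varphi_j$ be a mollification of $\varphi$ in $x$ at scale $1/j$. It inherits any translation invariance of $\varphi$. Under $u=\varphi_j$, the variable $Y$ obeys a closed equation in which the accelerations do not depend on the velocities. This equation is divergence-free, so its flow preserves volume. If $Y(0)$ is uniformly distributed on the unit ball, then

$$\Pr(\|Y(t)\|_2<\varepsilon)\le\varepsilon^N\qquad\text{for all }t\ge0,\ \varepsilon>0. \tag{21}$$

By Gronwall's inequality and the Arzelà–Ascoli theorem, all these trajectories $(x,v)$ lie in one set that is compact for locally uniform convergence. A subsequence of their probability laws therefore converges weakly to a law $\pi$. The event in (21) is open, so (21) also holds under $\pi$. Fatou's lemma gives $\pi(Y(t)\to0)\le\varepsilon^N$ for every $\varepsilon>0$. Hence $\pi$-almost every path fails to track.

Each path in the support of $\pi$ is a locally uniform limit of solutions of the mollified equations, along a sequence $j\to\infty$. On bounded intervals, their accelerations converge weakly to $\dot v$. For every $\varepsilon>0$, they eventually lie in the closed convex hull of the essential range of $\varphi(t,\cdot)$ on the $\varepsilon$-ball about $x(t)$. By Mazur's lemma, so does $\dot v(t)$ for almost every $t$. The path is therefore a Filippov solution. ∎

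A single velocity sign removes the obstruction. Label a leaf of a spanning tree as agent $n$, and one of its neighbors as agent 1. The graph $G-n$ is connected. Treat it as one team with head 1, and compute (2) and (3) for this graph using choice (A) or (B). Consider the memoryless law

$$\begin{aligned}
&u_1=a_1^r+\gamma(F_1-\psi),\qquad u_n=a_n^r+\gamma\psi,\qquad u_i=a_i^r+\gamma F_i\quad(1<i<n),\\
&\psi=\beta\,[2\operatorname{sgn}(x_1-x_n)+\operatorname{sgn}(v_1-v_n)].
\end{aligned}\tag{22}$$

Its only velocity measurement is $\operatorname{sgn}(v_1-v_n)$, read at both ends of that edge.

**Theorem 5.2.** Let Assumptions 2.1, 3.2 and 3.3 hold, and let $\gamma\ge2\bar a_d^r/\rho$. Then (22) achieves finite-time tracking for (1).

*Proof:* Let $p=1$. Since $\sum_iu_i=\sum_ia_i^r$, Assumption 3.3 gives $\frac1n\sum_ix_i\equiv r^*$. The variables $y_i=(x_i-r^*)/\gamma$ satisfy (6) on $G-n$, with unit masses and with agent $n$ as the particle $1'$. The disturbances $d_i=(a_i^r-\ddot r^*)/\gamma$ satisfy $|d_i|\le\rho/2$. Apply Lemma 3.6 with $\tau_0=\infty$. ∎

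## 6 Example

An exact example shows that Assumption 3.1 cannot simply be omitted. Take $p=1$, zero inputs, and the path $2-1-3$ with head 1. With unit weights and no bias, (3)–(5) has the solutions

$$x_1=\xi_1=\omega_1=0,\qquad x_3=-x_2,\qquad \ddot x_2=-\gamma\operatorname{sgn}(x_2).$$

They are correctly initialized and periodic, with arbitrary amplitude. The two forces on the head cancel, so the filter never moves, however large $\gamma$ is.

Choice (A) adds the biases $(b_1,b_2,b_3)=(-\frac16,\frac1{12},\frac1{12})$. While both neighbors are away from the head, $F_1$ now belongs to $\{-\frac{13}6,-\frac16,\frac{11}6\}$ and cannot vanish. With the gain of Theorem 3.4(i), every correctly initialized solution reaches zero in finite time.

## 7 CONCLUSIONS

On a fixed connected undirected graph, exact average tracking by double integrators needs only one source of damping. With correct initialization and bounded acceleration deviations, this can be one filter or one relative-velocity sign. For bounded inputs with bounded velocities and accelerations, one dynamic agent that measures its own position also removes the need for initialization. All other agents are memoryless, do not communicate, and sense one sign per neighbor and coordinate.

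The results use large gains and consistent readings at the two ends of each edge. It remains open whether a single filter can give global tracking with a gain polynomial in $n$.
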